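# Dimension-Free Exponents for Vector Optimization with Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $(\epsilon,\delta)$-PAC identification of the Pareto set of $M$ noisy objectives that are ordered by a polyhedral cone and drawn from a Gaussian process on a finite set $\mathcal X\subset[0,1]^D$. For a Matérn-$\nu$ kernel, the best known sample complexity is $\tilde{\mathcal O}(\epsilon^{-2-D/\nu})$. We show that a simple elimination algorithm reduces the exponent to $2+\min\{D,\kappa(M-1)\}/\nu$, where $\kappa=\min\{\nu,2\}$. This holds for every design set, every cone and every $\nu>0$, and the exponent never exceeds $M+1$. We also prove lower bounds under the same prior. The exponent is optimal in every dimension when $\nu\le1$, and its supremum over $D$ is optimal for every $\nu$. For general kernels, we obtain a localized information gain bound that is never worse than the one known for VOGP.

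## 1 Introduction

When experiments are expensive and have several outcomes, one wants to find the nondominated designs with few evaluations. Vector optimization expresses the acceptable trade-offs between outcomes through an ordering cone. A Gaussian process (GP) prior lets each evaluation inform many designs.

Korkmaz, Yıldırım, Ararat and Tekin (2024) combined these ideas in the algorithm VOGP. Their main theorem bounds its sample complexity through the maximum information gain of the whole design set. For a Matérn kernel this gives $\epsilon^{-2-D/\nu}$, which is the cost of learning the objectives everywhere.

Elimination needs high accuracy only near the Pareto set, so the question is how large the nearly optimal region of a sample path can be. Differential arguments do not answer it, because the paths may be rough and the design set is arbitrary. We answer it by a change of measure. Our contributions are as follows.

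- For every kernel, we sharpen the VOGP bound and localize it to nearly optimal designs (Theorem 1).
- For Matérn kernels, we obtain an exponent bounded independently of $D$ (Theorem 2). With $M=2$, $D=10$ and $\nu=5/2$, it falls from $6$ to $2.8$.
- We prove lower bounds for all algorithms (Theorem 3). In the same example, no exponent below $2.72$ is possible.
- As a by-product, GP-UCB has $\tilde{\mathcal O}(\sqrt n)$ regret over $n$ rounds for every $\nu>0$ (Appendix A).

## 2 Related Work

Confidence-based elimination for Pareto sets with GPs goes back to PAL and $\epsilon$-PAL (Zuluaga et al., 2013, 2016). Nika et al. (2025) treat compact design spaces. Ararat and Tekin (2023) introduced the cone-ordered bandit problem, and Korkmaz et al. (2024) its GP version. These GP bounds all involve the information gain or the metric dimension of the whole design space. Gap-dependent bounds are known for unstructured and linear models (Auer et al., 2016; Kone et al., 2025), but they do not control the gaps under a GP prior.

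For one objective, Scarlett (2018), Iwazaki (2025) and Takeno and Iwazaki (2026) exploit the concentration of queries near the maximizer. The closest such work is Zheng (2026), who bounds the expected number of nearly optimal grid cells of the cube and then uses the information gain of one cell. The Matérn results in these works require $\nu>2$. Brownian motion is treated by Grill et al. (2018) and Wang et al. (2022). Ota (2026) bounds the canonical diameter of the near-maximizers of a general GP.

Several of our tools are borrowed. The small information gain of small cubes was used by Janz et al. (2020), and our proof of it uses the low-rank splitting of Vakili et al. (2021). The scalarization is that of Pascoletti and Serafini (1984). Lemma 5 is in the spirit of the isolation lemma (Mulmuley et al., 1987) and of the winner gaps used to count Pareto optima in smoothed analysis (Röglin and Teng, 2009). Cameron–Martin shifts are a standard tool for Gaussian persistence probabilities; see Molchan (1999).

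**Table 1.** Exponent of $1/\epsilon$ for a Matérn-$\nu$ prior, with $m=M-1$ and $\kappa=\min\{\nu,2\}$.

| Result | Cone-based order | Exponent |
|---|---|---|
| Nika et al. (2025), information-type bound | No | $2+D/\nu$ |
| Korkmaz et al. (2024) | Yes | $2+D/\nu$ |
| This work, upper bound | Yes | $2+\min\{D,\kappa m\}/\nu$ |
| This work, lower bound, $\nu\le1$ | Yes | $2+\min\{D,\kappa m\}/\nu$ |
| This work, lower bound, $\nu>1$, $D\ge M$ | Yes | $2+\frac{\kappa m}{\nu}\cdot\frac{D}{D+(\kappa-1)m}$ |

The second row is the rate derived in the proof in Appendix B of Korkmaz et al. The display that opens that appendix omits the outer power $(2\nu+D)/(2\nu)$.

## 3 Background and problem definition

We maximize $f:\mathcal X\to\mathbb R^M$ over a finite set $\mathcal X$. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Throughout, $|\cdot|$ is the Euclidean norm on vectors, $m=M-1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

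### 3.1 Partial order induced by a cone

The ordering cone $C=\{y:w_n^\top y\ge0\text{ for all }n\in[N]\}$ is pointed, has nonempty interior, and has unit normals $w_n$. The Pareto set $P^*$ consists of those $x$ for which no $x'$ satisfies $f(x')-f(x)\in C\setminus\{0\}$.

The *ordering hardness* $d_C$ of Korkmaz et al. is the least norm of a vector $y$ with $w_n^\top y\ge1$ for all $n$. If $u^*$ is the direction of this vector, then $w_n^\top u^*\ge1/d_C$ for all $n$. Put
$$\alpha_n=\max\{w_n^\top u:u\in C,\ |u|\le1\},\qquad \alpha=\min_n\alpha_n\in[1/d_C,1].$$
For a unit vector $u\in\operatorname{int}C$, define
$$\psi(y)=\min_n\frac{w_n^\top y}{\alpha_n},\qquad \varphi_u(y)=\min_n\frac{w_n^\top y}{w_n^\top u}.$$
Then $\varphi_u(y+tu)=\varphi_u(y)+t$ for all real $t$, and $\varphi_{u^*}$ is $d_C$-Lipschitz.

### 3.2 $(\epsilon,\delta)$-PAC Pareto set

The gap of $x$ relative to $x'$ is the infimum of those $s\ge0$ such that $f(x)+su\notin f(x')-\operatorname{int}C$ for some $u\in C$ with $|u|\le1$. Its maximum over $x'\in P^*$ is denoted by $\Delta_x^*$.

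Such a $u$ exists exactly when $s\alpha_n\ge w_n^\top(f(x')-f(x))$ for some $n$. Hence the gap is the positive part of $\psi(f(x')-f(x))$, as in Ararat and Tekin (2023). Every design is weakly dominated by a Pareto design, so
$$\Delta^*_x=\max_{x'\in P^*}\psi(f(x')-f(x))=\max_{x'\in\mathcal X}\psi(f(x')-f(x)).\tag{1}$$
We write $\mathcal X(\eta)=\{x:\Delta_x^*\le\eta\}$.

**Definition 1** (Korkmaz et al., 2024). A random set $P\subseteq\mathcal X$ is an *$(\epsilon,\delta)$-PAC Pareto set* if, with probability at least $1-\delta$:

(i) for each $x^*\in P^*$ there are $x\in P$ and $u\in C$ with $|u|\le\epsilon$ and $f(x)+u-f(x^*)\in C$;

(ii) $P\subseteq\mathcal X(2\epsilon)$.

Let $T^*(\epsilon,\delta)$ be the smallest deterministic evaluation budget within which some algorithm returns such a set. Probabilities include the randomness of $f$.

### 3.3 Modeling of the objective function

The function $f$ is a centered $M$-output GP with known kernel $k$ satisfying $k^{jj}(x,x)\le1$. Its reproducing kernel Hilbert space is $\mathcal H$. Before the $t$th evaluation, $f(x)$ has posterior mean $\mu_t(x)$, and its posterior covariance has largest eigenvalue $s_t(x)^2\le M$.

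For $A\subseteq\mathcal X$, the maximum information gain is
$$\gamma_t(A)=\max_{x_1,\dots,x_t\in A}\tfrac12\ln\det\big(I+\sigma^{-2}(k(x_i,x_j))_{i,j\le t}\big),$$
with repetitions allowed. Put $c_\sigma=1/\ln(1+\sigma^{-2})$.

In the *Matérn model*, $\mathcal X\subset[0,1]^D$ and $k=\tilde k\,\Sigma$. Here $\Sigma$ is a positive definite $M\times M$ matrix, and $\tilde k$ is a unit-variance Matérn kernel of smoothness $\nu>0$. Its spectral density satisfies $S(\omega)\asymp(1+|\omega|^2)^{-\nu-D/2}$. Thus, for a smooth compactly supported $g:\mathbb R^D\to\mathbb R^M$,
$$\|g\|_{\mathcal H}^2\le c\int|\hat g(\omega)|^2(1+|\omega|^2)^{\nu+D/2}\,d\omega.\tag{2}$$

The letter $c$ denotes positive constants that depend only on $D$, $M$, $\sigma$ and the kernel, and may change between occurrences. We write $\tilde{\mathcal O}(b)$ for a quantity at most $c(d_CL)^c\,b$, where $L=\ln(e\,d_C|\mathcal X|/(\epsilon\delta))$.

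## 4 Method

The algorithm is a simplified relative of VOGP. It compares designs facet by facet, and discards a design only when it is strictly dominated with confidence. Let
$$\pi_t=\frac{\pi^2|\mathcal X|t^2}{3\delta},\qquad\beta_t=\min\{2\ln(N\pi_t),\ 2M\ln(M\pi_t)\}.$$

**Algorithm 1.** Start with the active set $\mathcal A=\mathcal X$. In round $t=1,2,\dots$:

1. *Modeling.* Compute $\mu_t$ and $s_t$.
2. *Discarding.* Set $r=\sqrt{\beta_t}\max_{x\in\mathcal A}s_t(x)/\alpha$. Remove each $x\in\mathcal A$ such that $\psi(\mu_t(x')-\mu_t(x))>2r$ for some $x'\in\mathcal A$. Repeat this step until nothing is removed, and let $r_t$ be the last value of $r$.
3. *Pareto identification.* If $r_t\le\epsilon/2$, return $\hat P=\mathcal A$.
4. *Evaluating.* Otherwise, evaluate $x_t\in\arg\max_{x\in\mathcal A}s_t(x)$.

We denote the total number of evaluations by $\tau$.

## 5 Main theoretical results and analysis

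The first theorem holds for every kernel.

**Theorem 1.** *Let*
$$T=\min\Big\{t\in\mathbb N:\sqrt{8\beta_tc_\sigma\gamma_t(\mathcal X)/t}<\alpha\epsilon\Big\}.$$
*Algorithm 1 always has $\tau<T$. On an event $E$ of probability at least $1-\delta$, we have $P^*\subseteq\hat P\subseteq\mathcal X(2\epsilon)$ and*
$$\tau\le\sum_{j=0}^{J}\min\big\{t\in\mathbb N:\ t\,v_j^2>2c_\sigma\gamma_t(\mathcal X(\eta_j))\big\},$$
*where $\eta_j=2^{j+2}\epsilon$, $v_j=\min\{1,\alpha\eta_j/(8\sqrt{\beta_T})\}$ and $J=\lceil\log_2(\sqrt{M\beta_T}/(\alpha\epsilon))\rceil$.*

Theorem 1 of Korkmaz et al. has $2M\ln(M\pi_t)$ in place of $\beta_t$ and $1/d_C$ in place of $\alpha$, so $T$ never exceeds their bound. For the componentwise order, the requirement on $\gamma_t/t$ is relaxed by a factor $M^2$. Localization gives a much larger gain, which is our main result.

**Theorem 2.** *In the Matérn model, let $\kappa=\min\{\nu,2\}$. For every $\mathcal X$ and $C$, Algorithm 1 satisfies the following.*

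*(a) With probability at least $1-2\delta$, the event $E$ holds and $\tau=\tilde{\mathcal O}\big(\epsilon^{-2-\min\{D/\nu,\,M-1\}}\big)$.*

*(b) $\mathbb E[\tau\mathbf 1_E]=\tilde{\mathcal O}\big(\epsilon^{-2-\min\{D,\,\kappa(M-1)\}/\nu}\big)$.*

For $\nu\le2$ the two exponents agree. Running the algorithm with $\delta/2$, truncating it, and applying Markov's inequality to (b) gives
$$T^*(\epsilon,\delta)\le\delta^{-1}\,\tilde{\mathcal O}\big(\epsilon^{-2-\min\{D,\kappa m\}/\nu}\big).\tag{3}$$
By (a), the factor $\delta^{-1}$ is unnecessary when $\nu\le2$.

The idea of the proof is as follows. Each design in $\mathcal X(\eta)$ nearly maximizes one of about $\eta^{-m}$ scalarizations. If a cell of side about $\eta^{1/\kappa}$ nearly maximizes a scalarization, a perturbation of small $\mathcal H$-norm makes it the strict winner. Such a perturbation barely changes probabilities, and only one cell can win. Hence few cells are near-winners, and each of them is cheap to learn.

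**Theorem 3.** *Consider the Matérn model with $M\ge2$.*

*(a) Let $\nu\le1$ and $0<a<\min\{D/\nu,m\}$. There are $\delta_0,A>0$ such that, for every small enough $\epsilon$, some design set with $|\mathcal X|\le\epsilon^{-A}$ and some cone with $d_C\le\ln^A(1/\epsilon)$ have $T^*(\epsilon,\delta_0)\ge\epsilon^{-2-a}$.*

*(b) Let $\nu>1$ and $D\ge M$, let $C$ be any ordering cone, and let*
$$0<a<\frac{\kappa m}{\nu}\cdot\frac{D}{D+(\kappa-1)m}.$$
*There are $\delta_0,A>0$ such that, for every small enough $\epsilon$, some design set with $|\mathcal X|\le\epsilon^{-A}$ has $T^*(\epsilon,\delta_0)\ge\epsilon^{-2-a}$.*

**Remark 1.** Let $M\ge2$, and consider bounds that hold for all design sets and cones and are polynomial in $d_C$ and $L$, as both (3) and the VOGP bound are. Among these, the exponent in (3) is optimal for every $D$ when $\nu\le1$. For every $\nu$, the optimal exponent valid in all dimensions is exactly
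$$2+(M-1)\min\{1,2/\nu\}.$$
The exponent in (3) is strictly below $2+D/\nu$ precisely when $D>\kappa(M-1)$. The factors hidden in $\tilde{\mathcal O}$ still depend on $D$.

### 5.1 Proof of Theorem 1

**Lemma 1.** *Let $E$ be the event that $|w_n^\top(f(x)-\mu_t(x))|\le\sqrt{\beta_t}\,s_t(x)$ for all $n$, $x$ and $t$. Then $\mathbb P(E)\ge1-\delta$.*

*Proof.* Condition on the history before round $t$. If $\beta_t=2\ln(N\pi_t)$, apply the Gaussian tail bound to the $N|\mathcal X|$ variables in the statement. Otherwise, apply it to the $M|\mathcal X|$ coordinates with threshold $\sqrt{2\ln(M\pi_t)}\,s_t(x)$, which gives $|f(x)-\mu_t(x)|\le\sqrt{\beta_t}s_t(x)$. In both cases the failure probability is at most $2|\mathcal X|/\pi_t$. These probabilities sum to $\delta$. ∎

**Lemma 2.** *On $E$, we have $P^*\subseteq\mathcal A\subseteq\mathcal X(4r_t)$ after the discarding phase of round $t$.*

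*Proof.* For active $x$ and $x'$, the numbers $\psi(\mu_t(x')-\mu_t(x))$ and $\psi(f(x')-f(x))$ differ by at most $2r$. A removed design is therefore strictly dominated, so $P^*$ stays active. A surviving $x$ satisfies $\psi(f(x')-f(x))\le4r_t$ for every $x'\in P^*$. Now apply (1). ∎

**Lemma 3.** *Let $v\in(0,1]$ and $A\subseteq\mathcal X$. If, in any sequence of evaluations, $n$ rounds have $x_t\in A$ and $s_t(x_t)\ge v$, then $nv^2\le2c_\sigma\gamma_n(A)$.*

*Proof.* Deleting the other evaluations can only increase the posterior covariance matrices. The chain rule for determinants and concavity of the logarithm then give $2\gamma_n(A)\ge n\ln(1+v^2/\sigma^2)\ge nv^2/c_\sigma$. ∎

The Gram matrix of $t$ evaluations has rank at most $M|\mathcal X|$ and trace at most $Mt$. Hence
$$\gamma_t(\mathcal X)\le\tfrac12M|\mathcal X|\ln(1+Mt/\sigma^2),\tag{4}$$
and $T$ is finite.

Suppose that an evaluation is made in round $T$. Since $x_T$ was active in all earlier rounds, every $t\le T$ satisfies
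$$s_t(x_t)\ge s_t(x_T)\ge s_T(x_T)>\alpha\epsilon/(2\sqrt{\beta_T}).$$
Lemma 3 now contradicts the definition of $T$. Thus $\tau<T$, and Lemma 2 gives the inclusions for $\hat P$.

Say that an evaluation has *level $j$* if $2^{j-1}\epsilon<r_t\le2^j\epsilon$. Every evaluation has a level in $\{0,\dots,J\}$. On $E$, an evaluation of level $j$ satisfies
$$x_t\in\mathcal X(\eta_j),\qquad s_t(x_t)\ge v_j.\tag{5}$$
If level $j$ contained as many evaluations as the $j$th minimum in the theorem, Lemma 3 applied to that many of them would give a contradiction. This proves Theorem 1. ∎

### 5.2 Proof of Theorem 2

We first bound the cost of one cube.

**Lemma 4.** *In the Matérn model, let $v\in(0,1]$ and let $Q$ be a cube of side $\rho$. In any sequence of evaluations, the number of rounds with $x_t\in Q$ and $s_t(x_t)\ge v$ is at most $c\,v^{-2}\ln(e/v)\,(1+\rho v^{-1/\nu})^D$.*

*Proof.* Consider a cube $Q'$ with center $x_0$ and side $h\le1$. The functions $\Phi_x(\omega)=e^{i\omega^\top(x-x_0)}$ form a feature map for $\tilde k$ in $L^2(S)$. Let $p=\lfloor\nu\rfloor+1$, and let $V$ be the space of polynomials in $\omega$ of degree less than $p$, multiplied by $\mathbf 1\{|\omega|\le1/h\}$. By Taylor's theorem, for $x\in Q'$,
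$$\operatorname{dist}(\Phi_x,V)^2\le c\int\min\{1,(h|\omega|)^{2p}\}S(\omega)\,d\omega\le ch^{2\nu}.$$

Projecting onto $V$ and $V^\perp$ splits the Gram matrix of $n$ evaluations in $Q'$ as $G_1+G_2$. Both parts are positive semidefinite, with $\operatorname{rank}G_1\le M\dim V$, $\operatorname{tr}G_1\le Mn$ and $\operatorname{tr}G_2\le cnh^{2\nu}$. For positive semidefinite matrices, $\ln\det(I+B_1+B_2)\le\ln\det(I+B_1)+\operatorname{tr}B_2$. Therefore
$$\gamma_n(Q'\cap\mathcal X)\le c\ln(1+n)+cnh^{2\nu}.$$

Take $h$ to be a small constant multiple of $v^{1/\nu}$. By Lemma 3, the number $n$ of relevant rounds in $Q'$ satisfies $nv^2\le c\ln(1+n)$. Hence $n\le cv^{-2}\ln(e/v)$. Covering $Q$ by such cubes finishes the proof. ∎

The next lemma is the central step. It holds for every kernel.

**Lemma 5.** *Let $Q_1,\dots,Q_n$ be disjoint nonempty subsets of $\mathcal X$. Fix a unit vector $u\in\operatorname{int}C$, as well as $\lambda\in\mathbb R^M$, $\eta>0$ and $K\in\mathbb N$. Put*
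$$Y_i=\max_{x\in Q_i}\varphi_u(f(x)-\lambda),\qquad Z=\#\{i:Y_i\ge\max_lY_l-\eta\}.$$
*Suppose that for each $K$-element set $I\subseteq[n]$ there is $g_I:\mathcal X\to\mathbb R$ with $g_I\ge1$ on $\bigcup_{i\in I}Q_i$, $g_I\le0$ on $\bigcup_{i\notin I}Q_i$, and $\|g_Iu\|_{\mathcal H}\le b$. If $2\eta b\sqrt{2K\ln(en)}\le1$, then $\mathbb E\binom ZK\le5$.*

*Proof.* Let $B_I$ be the set of functions $f$ for which every $i\in I$ is counted by $Z$. Then $\mathbb E\binom ZK=\sum_I\mathbb P(f\in B_I)$. Put $h_I=2\eta g_Iu$.

Take $f\in B_I$ and let $Y^*=\max_lY_l$. After adding $h_I$ to $f$, we have $Y_i\ge Y^*+\eta$ for $i\in I$, and $Y_i\le Y^*$ for $i\notin I$. So $I$ can be read off from $f+h_I$ as the set of indices of the $K$ largest values. The sets $B_I+h_I$ are therefore pairwise disjoint.

The Cameron–Martin formula states that
$$\mathbb P(f\in B_I+h_I)=\mathbb E\big[\mathbf 1_{B_I}(f)\exp(-G_I-\|h_I\|_{\mathcal H}^2/2)\big],$$
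where $G_I$ is a linear function of $f$ with law $\mathcal N(0,\|h_I\|^2_{\mathcal H})$. Let $t=\sqrt{2K\ln(en)}\ge1$, so that $t\|h_I\|_{\mathcal H}\le1$. The exponential is at least $e^{-3/2}$ unless $G_I>t\|h_I\|_{\mathcal H}$. That event has probability at most $(en)^{-K}$. Hence
$$\mathbb P(f\in B_I)\le e^{3/2}\,\mathbb P(f\in B_I+h_I)+(en)^{-K}.$$
Summing over the at most $n^K$ sets $I$ gives at most $e^{3/2}+e^{-1}<5$. ∎

Let $O_u(\lambda,\eta)$ be the set of $x\in\mathcal X$ at which $\varphi_u(f(x)-\lambda)$ is within $\eta$ of its maximum over $\mathcal X$. Partition $\mathbb R^D$ into half-open grid cells of side $\rho$, and let $\mathcal N_\rho(A)$ be the number of cells that meet $A$.

**Lemma 6.** *In the Matérn model, put $\ell=\ln(e|\mathcal X|)$. There is a constant $c$ such that, for all $u$, $\lambda$, $\eta$ and $K$:*

*(i) if $\rho\ge c(\eta K^{3/2}\sqrt\ell)^{1/\nu}$, then $\mathbb P\big(\mathcal N_\rho(O_u(\lambda,\eta))>cK\big)\le c\,2^{-K}$;*

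*(ii) if $\rho\ge c(\eta\sqrt\ell)^{1/\kappa}$, then $\mathbb E\,\mathcal N_\rho(O_u(\lambda,\eta))\le c$.*

*Proof.* We may assume $\rho\le1$, since otherwise at most $2^D$ cells meet $\mathcal X$. Color each cell by its grid coordinates modulo $2D+1$. Fix a color. Let $Q_i$ be the nonempty intersections of its cells with $\mathcal X$, and let $o_i$ be the centers of these cells.

Each $Q_i$ that meets $O_u(\lambda,\eta)$ is counted by the variable $Z$ of Lemma 5. Points of $Q_i$ lie within $D\rho$ of $o_i$. Points of every other $Q_l$ lie at distance at least $2D\rho$ from $o_i$.

For (i), fix a smooth $\chi\ge0$ that equals $1$ on $\{|x|\le D\}$ and $0$ on $\{|x|\ge2D\}$. Set $g_I(x)=\sum_{i\in I}\chi((x-o_i)/\rho)$. Scaling in (2) and the triangle inequality give $\|g_Iu\|_{\mathcal H}\le cK\rho^{-\nu}$. Lemma 5 applies, so $\mathbb P(Z\ge2K)\le5/\binom{2K}K\le5\cdot2^{-K}$. A union bound over the colors proves (i).

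For (ii), take $K=1$. If $\nu\le2$, use the same functions. If $\nu>2$, use
$$g_{\{i\}}(x)=\tfrac13\big(4-|x-o_i|^2/(D\rho)^2\big).$$
Multiplying by a fixed smooth cutoff equal to $1$ on $[0,1]^D$ and applying (2) gives $\|g_{\{i\}}u\|_{\mathcal H}\le c\rho^{-2}$. In both cases Lemma 5 yields $\mathbb EZ\le5$ for each color. ∎

**Lemma 7.** *For $R,\eta>0$ there is a deterministic set $\Lambda\subset\mathbb R^M$ of at most $(1+2R/\eta)^m$ points such that, whenever $\max_x|f(x)|\le R$,*
$$\mathcal X(\eta)\subseteq\bigcup_{\lambda\in\Lambda}O_{u^*}(\lambda,3d_C\eta).$$

*Proof.* Let $\Lambda$ be a maximal $\eta$-separated subset of the ball of radius $R$ in $(u^*)^\perp$, and write $\varphi=\varphi_{u^*}$. Given $x\in\mathcal X(\eta)$, decompose $f(x)=\lambda+tu^*+y$ with $\lambda\in\Lambda$ and $|y|\le\eta$. Then $\varphi(f(x)-\lambda)\ge t-d_C\eta$.

For any $x'$, (1) provides an $n$ with $w_n^\top(f(x')-f(x))\le\alpha_n\eta\le\eta$. Thus $\varphi(f(x')-f(x))\le d_C\eta$, and
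$$\varphi(f(x')-\lambda)=t+\varphi(f(x')-f(x)+y)\le t+2d_C\eta.$$
So $x\in O_{u^*}(\lambda,3d_C\eta)$. ∎

We now prove Theorem 2. By (4), $\ln T\le cL$. It follows that $\beta_T,J\le cL$, that $\epsilon\le\eta_j\le\tilde{\mathcal O}(1)$, and that $1/v_j=\tilde{\mathcal O}(1/\eta_j)$. By (5) and Lemma 4:

$(\dagger)$ A cube of side $\tilde{\mathcal O}(\eta_j^{1/\nu})$ receives $\tilde{\mathcal O}(\eta_j^{-2})$ evaluations of level $j$.

Applying Lemma 4 to the whole unit cube gives $\tau=\tilde{\mathcal O}(\epsilon^{-2-D/\nu})$. This is the first term of each minimum.

For the second terms, let $R=\sqrt{2M\ln(4M|\mathcal X|T/\delta)}$ and $\Omega=\{\max_x|f(x)|\le R\}$. Then $\mathbb P(\Omega^c)\le\delta/(2T)$.

*Part (a).* Apply Lemma 7 with $\eta=\eta_j$ for each $j$, and Lemma 6(i) to each of the resulting sets. There are at most $e^{cL}$ sets in total. With $K$ of order $L$, all the bounds therefore hold with probability at least $1-\delta/2$.

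When they hold together with $\Omega$, each $\mathcal X(\eta_j)$ is covered by $\tilde{\mathcal O}(\eta_j^{-m})$ cubes of side $\tilde{\mathcal O}(\eta_j^{1/\nu})$. On $E$, (5) and $(\dagger)$ show that level $j$ has $\tilde{\mathcal O}(\eta_j^{-2-m})$ evaluations. Summing over $j$ proves (a).

*Part (b).* Apply Lemma 7 with $\eta_j'=\max\{\eta_j,\eta_j^{\kappa/\nu}\}=\tilde{\mathcal O}(\eta_j^{\kappa/\nu})$, and then Lemma 6(ii). On $\Omega$, this covers $\mathcal X(\eta_j)\subseteq\mathcal X(\eta'_j)$ by cubes of side $\tilde{\mathcal O}((\eta_j')^{1/\kappa})=\tilde{\mathcal O}(\eta_j^{1/\nu})$. Their expected number is $\tilde{\mathcal O}(\eta_j^{-\kappa m/\nu})$.

By (5) and $(\dagger)$, $\mathbb E[\tau\mathbf 1_{E\cap\Omega}]=\tilde{\mathcal O}(\epsilon^{-2-\kappa m/\nu})$. Finally, $\mathbb E[\tau\mathbf 1_{\Omega^c}]\le T\,\mathbb P(\Omega^c)\le1$. ∎

### 5.3 Proof of Theorem 3

In this subsection $L=\ln(1/\epsilon)$, and limits are taken as $\epsilon\to0$. Constants may also depend on $a$ and, in part (b), on $C$. We write objective vectors as $(z,t)\in\mathbb R^m\times\mathbb R$, and $f(x)=(z_x,t_x)$.

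Both constructions use well-separated clusters of designs. The next lemma shows that each cluster carries a component that can be learned only by evaluating that cluster.

**Lemma 8.** *There is $c_0>0$ with the following property. Let $h\le1$, and let $\mathcal X$ be a union of clusters $Y_i$ contained in balls of radius $h$ whose centers are at least $4h$ apart. Put $s=c_0h^\nu$. For any set $I$ of clusters, $f$ can be realized as*
$$f=f^\circ+\sum_{i\in I}\xi_i\mathbf 1_{Y_i},$$
*where $f^\circ$ is centered Gaussian, $\xi_i\sim\mathcal N(0,s^2I_M)$, and all these are independent.*

*Suppose that an algorithm with a finite budget makes $\tau_i$ evaluations in $Y_i$. Given $f^\circ$ and the algorithm's history, including its internal randomness, the $\xi_i$ are independent Gaussians with covariances $(s^{-2}+\tau_i\sigma^{-2})^{-1}I_M$.*

*Proof.* Translate and rescale one smooth bump to obtain functions $\chi_i$ with disjoint supports, where $\chi_i=1$ on the $i$th ball. Let $g=\sum_{i\in I}a_i\chi_i$ with $a_i\in\mathbb R^M$.

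For each integer $p\ge0$, the squared Sobolev norm of $g$ of order $p$ is at most $c_ph^{D-2p}\sum|a_i|^2$. Hölder's inequality on the Fourier side extends this to $p=\nu+D/2$. By (2), $\|g\|_{\mathcal H}^2\le s^{-2}\sum|a_i|^2$ for a suitable $c_0$.

Consequently, every linear functional $\Gamma$ of functions on $\mathcal X$ satisfies
$$\operatorname{Var}\Gamma(f)=\sup_{\|g\|_{\mathcal H}\le1}\Gamma(g)^2\ge s^2\sum_{i\in I}\sum_{j\le M}\Gamma(\mathbf 1_{Y_i}e_j)^2.$$
So the covariance of $f$ minus that of $\sum\xi_i\mathbf 1_{Y_i}$ is positive semidefinite, which gives the decomposition.

Given $f^\circ$, an evaluation in $Y_i$ is a noisy observation of $\xi_i$. The likelihood factorizes over $i$, and the sampling rule contributes no factor that depends on the $\xi_i$. This gives the posterior. ∎

Call a cluster *unresolved* if $\tau_i\le\sigma^2/s^2$. Its posterior variance per coordinate then lies in $[s^2/2,s^2]$. If the budget is at most $\sigma^2n_0/(2s^2)$, then at least half of any $n_0$ or more clusters are unresolved.

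#### 5.3.1 Part (a)

For $\nu\le1$ and distinct $x,y\in[0,1]^D$,
$$\operatorname{Cov}(f(x)-f(y))\succeq c|x-y|^{2\nu}I,\qquad \mathbb E|f(x)-f(y)|^2\le c|x-y|^{2\nu}\ln\Big(e+\frac1{|x-y|}\Big).\tag{6}$$
The first bound is Lemma 8 for two points. The second follows by integrating $\min\{1,|\omega|^2|x-y|^2\}$ against $S$.

**Step 1: the instance.** Fix $d$ with $\nu a<d<\min\{D,\nu m\}$. Let $\theta=L^{-A_0}$, where $A_0(m-d/\nu)>2m+1$, and take
$$C=\{(z,t):|z|_\infty\le\theta t\}.$$
Its normals are $(\pm e_j+\theta e_M)/\sqrt{1+\theta^2}$. Hence $d_C\le2/\theta$ and $\alpha_n\le2\theta/\sqrt{1+\theta^2}$. In particular, $\psi(z,t)\ge(\theta t-|z|_\infty)/(2\theta)$ on $C$.

Define $h$ by $c_0h^\nu=\epsilon$, and let $h_1=\theta^{-1/\nu}h$, so that $h_1\ge10h$ for small $\epsilon$. Starting from $[0,\frac12]^D$, repeatedly replace each cube by its $2^D$ corner subcubes of ratio $2^{-D/d}$. Stop at the last generation with side at least $h_1$, and let $\mathcal Z$ be the set of centers.

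The set $\mathcal Z$ is $h_1$-separated and has cardinality $\asymp h_1^{-d}$. For $r'\le r$, its part in any ball of radius $r$ splits into at most $c(r/r')^d$ pieces of diameter at most $r'$.

Give each $x\in\mathcal Z$ a *twin* $x^+=x+5he_1$, and let $\mathcal X$ consist of $\mathcal Z$ and the twins. Apply Lemma 8 with singleton clusters and with $I$ the set of twins. Then $s=\epsilon$, and $f=f^\circ$ on $\mathcal Z$. By (6) and a union bound, the event
$$\Omega_0=\{|f(x)-f(y)|\le L^2|x-y|^\nu\text{ for all }x,y\in\mathcal X\}$$
has probability $1-o(1)$.

**Step 2: most designs compete only with their twins.** Fix $x\in\mathcal Z$. For each $r=2^jh_1\le\sqrt D$ with $j\ge0$, split $\{y\in\mathcal Z:r\le|y-x|<2r\}$ into at most $c\theta^{-d/\nu}$ pieces of diameter at most $\theta^{1/\nu}r$. Choose a point $y_0$ in each piece.

Call $x$ *isolated* if $|z_{y_0}-z_x|>c_1L^2\theta r^\nu$ for all these $r$ and $y_0$, where $c_1$ is a large constant. This property depends only on $f^\circ$. By the first bound in (6), it fails with probability at most
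$$cL\,\theta^{-d/\nu}(L^2\theta)^m=o(1).$$

On $\Omega_0$, an isolated $x$ satisfies
$$\operatorname{dist}(f(y)-f(x),C)>\epsilon\quad\text{for all }y\in\mathcal X\setminus\{x,x^+\}.\tag{7}$$
To see this, let $y$ belong to the piece of $y_0$, or be the twin of a point in that piece. Since $h\le\theta^{1/\nu}r$, we have
$$|f(y)-f(y_0)|\le6L^2\theta r^\nu,\qquad|f(y)-f(x)|\le7L^2r^\nu,\qquad\epsilon\le c_0\theta r^\nu.$$
If (7) failed for $y$, the shape of $C$ would give $|z_y-z_x|\le cL^2\theta r^\nu$. For large $c_1$, this contradicts isolation.

Let $\mathcal J$ be the set of isolated $x$ with $|f^\circ(x^+)-f^\circ(x)|\le\epsilon\sqrt{dL/(4\nu)}$. The covariance of $f^\circ$ is dominated by that of $f$, so this centered Gaussian increment has covariance at most $c\epsilon^2L\,I$. Hence $\mathbb P(x\in\mathcal J)\ge2p_1$ for a constant $p_1>0$. It follows that $\mathbb P(|\mathcal J|\ge p_1|\mathcal Z|)\ge p_1$.

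**Step 3: the algorithm must guess.** Consider the boxes
$$B_+=[-\theta\epsilon,\theta\epsilon]^m\times[6\epsilon,7\epsilon],\qquad B_-=[-\theta\epsilon,\theta\epsilon]^m\times[-3\epsilon,-2\epsilon].$$
Let $x\in\mathcal J$ and $\zeta_x=f(x^+)-f(x)$. If $\zeta_x\in B_+$, then $\Delta_x^*\ge5\epsilon/2$, so a valid output omits $x$. If $\zeta_x\in B_-$ and $\Omega_0$ holds, then (7) holds for $y=x^+$ as well. In that case $x\in P^*$, and condition (i) forces a valid output to contain $x$.

Suppose that the budget is at most $\sigma^2p_1|\mathcal Z|/(2\epsilon^2)$. Condition on an $f^\circ$ with $|\mathcal J|\ge p_1|\mathcal Z|$. The posterior mean of each $\xi_i$ has second moment at most $M\epsilon^2$. By Markov's inequality, with probability at least $3/4$, at most a quarter of the twins of $\mathcal J$ have posterior mean of norm above $4\sqrt M\epsilon$. At least $|\mathcal J|/4$ of these twins are then unresolved and have posterior mean of norm at most $4\sqrt M\epsilon$.

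For such twins the $\zeta_x$ are conditionally independent. On $B_+\cup B_-$, their conditional densities are at least
$$c\,\epsilon^{-M}\exp\Big(-\big(\sqrt{dL/(4\nu)}+c\big)^2\Big)\ge c\,\epsilon^{-M+d/(2\nu)}.$$
Whatever the output, each of these $\zeta_x$ falls in the box that contradicts it with probability at least $p=c\theta^m\epsilon^{d/(2\nu)}$. Since $p|\mathcal Z|\to\infty$, one of them does so with conditional probability $1-o(1)$.

The algorithm therefore fails with probability at least $3p_1/4-o(1)$. With $\delta_0=p_1/2$, we obtain
$$T^*(\epsilon,\delta_0)\ge c\,\theta^{d/\nu}\epsilon^{-2-d/\nu}\ge\epsilon^{-2-a}$$
for small $\epsilon$. ∎

#### 5.3.2 Part (b)

The interiors of $C$ and of its dual cone intersect. Otherwise, a nonzero separating vector $y$ would lie in the dual cone and satisfy $y^\top y\le0$. Rotate the objective coordinates so that $e_M$ lies in both interiors. Then
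$$\varphi(z,t):=\varphi_{e_M}(z,t)=t-q(z),$$
where $q$ is Lipschitz, $q(0)=0$, and $q(z)\ge q_0|z|$ for some $q_0\in(0,1]$. Put $b=q_0/4$.

The functions $\varphi$ and $\psi$ are minima of the same linear forms, up to positive factors. So there is a constant $K_0$ such that every $P$ satisfying (i) and (ii) obeys
$$\forall x\in\mathcal X\ \exists y\in P:\ \varphi(f(y)-f(x))\ge-K_0\epsilon,\qquad\forall x\in P\ \forall y\in\mathcal X:\ \varphi(f(y)-f(x))\le K_0\epsilon.\tag{8}$$

Let $d=m+(D-m)/\kappa$. Then $D/\nu<d<D$, and the hypothesis on $a$ reads $a<mD/(\nu d)$. Choose $\omega>0$ with
$$d+4\omega<D,\qquad a<\frac{(m-4\omega)D}{\nu(d+4\omega)}.$$
Define $h$ and $\eta$ by $s=c_0h^\nu=4K_1\epsilon$ and $h^D=\eta^{d+4\omega}$. The constant $K_1$ depends only on $C$ and is specified in Step 1. These choices give $\epsilon L=o(\eta)$ and $\eta=o(h)$.

The clusters will be discretized segments
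$$Y(x)=\{x+j\eta e_1/\lceil\eta/\epsilon\rceil:0\le j\le\lceil\eta/\epsilon\rceil\}$$
whose starting points are at least $4h$ apart.

**Step 1: segments that cross the front are costly.** For $x$ in a cluster $Y$, define its *clearance* by
$$\operatorname{cl}(x)=-\max_{y\in\mathcal X\setminus Y}\varphi(f(y)-f(x)).$$
Call $Y$ *$r$-crossing* for $f$ if the clearance takes a value at least $r$ and a value at most $-r$ on $Y$, and
$$|f(y)-f(x)|\le2|y-x|,\qquad\varphi(f(y)-f(x))\le-q_0|y-x|/2\qquad(x,y\in Y).\tag{9}$$

Suppose that $Y$ is $r$-crossing with $r>K_0\epsilon$, and that $P$ satisfies (8). The clearance is Lipschitz on $Y$, and consecutive points are at most $\epsilon$ apart. So some $x\in Y$ has $K_0\epsilon<\operatorname{cl}(x)\le c\epsilon$. The design $y\in P$ that (8) assigns to $x$ must lie in $Y$, and (9) gives $|y-x|\le2K_0\epsilon/q_0$. By (8), every point of $P\cap Y$ has clearance at least $-K_0\epsilon$. Therefore
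$$P\cap Y\ne\emptyset\quad\text{and}\quad\Big|\min_{y\in P\cap Y}\operatorname{cl}(y)\Big|\le K_1\epsilon\tag{10}$$
for a constant $K_1$ that depends only on $C$.

Steps 2–4 will establish the following.

**Claim.** *There are $p_1>0$ and, for each small $\epsilon$, a deterministic design set of the above form such that, with probability at least $p_1$, at least $n_0=c\eta^{-m+4\omega}$ clusters are $(b\eta/2)$-crossing for $f$.*

Assume the claim, and apply Lemma 8 to all clusters. With probability $1-o(1)$, all $|\xi_i|$ are at most $\epsilon L$. The clearances for $f$ and $f^\circ$ then differ by $o(\eta)$. Condition (9) is the same for both functions. So, with probability at least $p_1-o(1)$, at least $n_0$ clusters are $(b\eta/4)$-crossing for $f^\circ$.

If the budget is at most $\sigma^2n_0/(2s^2)$, one of these is unresolved. Let $Y_i$ be the first such cluster; it is determined by $f^\circ$ and the history. Outside an event of probability $o(1)$, it is $(b\eta/8)$-crossing for $f$, so success requires (10).

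Condition on $f^\circ$, the history, and all coordinates of all the $\xi_l$ except the last coordinate of $\xi_i$. That coordinate enters every clearance on $Y_i$ additively. Thus (10) confines it to an interval of length $2K_1\epsilon$, which has conditional probability at most $2K_1\epsilon/(\sqrt\pi s)<1/2$.

The algorithm therefore fails with probability at least $p_1/2-o(1)$. With $\delta_0=p_1/4$, we get $T^*(\epsilon,\delta_0)\ge cn_0\epsilon^{-2}\ge\epsilon^{-2-a}$. Also, $|\mathcal X|\le ch^{-D}\eta/\epsilon$ is polynomial in $1/\epsilon$. It remains to prove the claim.

**Step 2: a flat piece of the front.** By stationarity we may work on $[-\frac12,\frac12]^D$, with $f$ defined on the whole cube. Write $x=(v,w)\in\mathbb R^m\times\mathbb R^{D-m}$, and put $f_0(v,w)=(v,-|w|^2)$.

Fix $\kappa'\in(1,\kappa)$ with $m+(D-m)/\kappa'<d+\omega$, and a small constant $\theta\le1/100$ depending on $C$. Let $\mathcal G$ be the event that $f-f_0$ and its derivative have norm at most $\theta$ everywhere on the cube, and that $\|f\|_{C^{\kappa'}}\le K_2$.

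Matérn paths are almost surely $C^{\kappa'}$, by Kolmogorov's criterion applied to their derivatives. The support of a centered Gaussian measure on the separable space $C^1$ is the closure of its Cameron–Martin space (Bogachev, 1998, Section 3.6). That space contains $f_0$ by (2). Hence $\mathbb P(\mathcal G)>0$ for a large constant $K_2$. We work on $\mathcal G$.

For $|z|\le1/4$ and any $w$, the contraction principle gives a unique $v(z,w)$ such that $f(v(z,w),w)$ has first component $z$. Let $H(z,w)$ be its last component, and let $F(z)=\max_wH(z,w)$. Comparing $x=(v,w)$ with $(v(z,w),w)$ gives
$$t_x\le F(z)+2\theta|z_x-z|\quad\text{for every }x\text{ in the cube}.\tag{11}$$
In particular, $F$ is $2\theta$-Lipschitz.

Choose $n_1\asymp\eta^{-m}$ points $z_i$ that are $9\eta$-separated and satisfy $|z_i|\le1/8$. Put $y_i=(z_i,F(z_i))$, and define subsets of the cube by
$$\begin{aligned}U_i&=\{x:|f(x)-y_i|\le4\eta\},\\A_i&=\{x:|z_x-z_i|\le\theta\eta,\ |F(z_x)-t_x-b\eta|\le\theta\eta\},\\B_i&=\{x:|z_x-z_i-\eta e_1|\le\theta\eta,\ F(z_x)-t_x\le\theta\eta\}.\end{aligned}$$
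The $U_i$ are pairwise disjoint, and $A_i$ and $B_i$ are disjoint subsets of $U_i$.

**Step 3: volumes.** Fix $z$ and let $g(w)=F(z)-H(z,w)$. This function is nonnegative, vanishes somewhere, and satisfies $g(w)\ge|w|^2-2\theta$. It therefore takes each of the values $0$ and $b\eta$ at some $w_0$ with $|w_0|\le1/5$.

By the implicit function theorem, $g$ has bounded $C^{\kappa'}$ norm. A step of length $\eta^{1/\kappa'}$ against the gradient cannot make $g$ negative, so $|\nabla g(w_0)|\le c\eta^{1-1/\kappa'}$. Hence $|g-g(w_0)|\le\theta\eta$ on a ball of radius $c\eta^{1/\kappa'}$ around $w_0$. The map $x\mapsto(z_x,w)$ has Jacobian bounded above and below. Integrating over $z$ gives, for small $\epsilon$,
$$\operatorname{vol}A_i,\ \operatorname{vol}B_i\ge c\eta^{m+(D-m)/\kappa'}\ge\eta^{d+\omega}.\tag{12}$$

For an upper bound, put $\lambda=(z_i,0)$. By (11), $\varphi(f(x)-\lambda)\le F(z_i)$ everywhere. Within distance $\sqrt D\eta$ of $U_i$, this quantity is at least $F(z_i)-c\eta$. Apply Lemma 6(ii) to a grid of mesh $\eta$ in the cube. On $\mathcal G$, it shows that $U_i$ lies within $\sqrt D\eta$ of $Z_i$ cells of side $\rho=c(\eta\sqrt L)^{1/\kappa}$, where $\mathbb EZ_i\le c$.

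For fixed $w$, the section of $U_i$ has diameter at most $16\eta$. Thus
$$\mathbb E[\mathbf 1_{\mathcal G}\operatorname{vol}U_i]\le c\rho^{D-m}\eta^m\le cL^D\eta^d.$$
Call $i$ *light* if $\operatorname{vol}U_i\le\eta^{d-\omega}$. By Markov's inequality, with probability $\mathbb P(\mathcal G)-o(1)$, the event $\mathcal G$ holds and at least half of the indices are light.

**Step 4: the design set.** Independently of $f$, draw a Poisson process of intensity $n=\eta^{-d+\omega}$ on the cube. Keep a point $x$ if no other point lies within $4h$ of it and $Y(x)$ is inside the cube. Let $\mathcal X$ be the union of the clusters $Y(x)$ of the kept points.

Fix $f$ as at the end of Step 3. For a light $i$, consider the event that $U_i$ contains exactly two Poisson points, one in $A_i$ and one in $B_i$. By (12), its probability is
$$n^2\operatorname{vol}A_i\operatorname{vol}B_i\;e^{-n\operatorname{vol}U_i}\ge\eta^{4\omega}/e.$$
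These events are independent. The expected number of points in light sets $U_i$ that have a neighbor within $4h$ is at most $cn_1nh^D=cn_1\eta^{5\omega}$. Segments starting in $A_i$ or $B_i$ stay inside the cube. So, with probability $1-o(1)$, there are at least $c\eta^{-m+4\omega}$ indices for which the event occurs and both points are kept.

Take such an index, with points $x\in A_i$ and $\tilde x\in B_i$. We show that $Y(x)$ is $(b\eta/2)$-crossing. Along any segment, $f(y+re_1)-f(y)$ is within $\theta|r|$ of $(re_1,0)$. This gives (9). It also gives
$$f(\tilde x)-f(x+\eta e_1)=(0,b\eta)+O(\theta\eta),$$
so $\operatorname{cl}(x+\eta e_1)\le-b\eta/2$ when $\theta$ is small.

Next, suppose that some $y\in\mathcal X\setminus Y(x)$ has $\varphi(f(y)-f(x))>-b\eta$. By (11) with $z=z_x$,
$$q_0|z_y-z_x|-b\eta<t_y-t_x\le(b+\theta)\eta+2\theta|z_y-z_x|.$$
Since $b=q_0/4$ and $\theta$ is small, this forces $|z_y-z_x|\le2\eta/3$ and $|f(y)-f(x)|\le\eta$. The starting point of the cluster of $y$ then lies in $U_i$, so it is $\tilde x$. But every $y\in Y(\tilde x)$ has $|z_y-z_x|\ge(1-3\theta)\eta$, a contradiction. Hence $\operatorname{cl}(x)\ge b\eta$.

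By Fubini's theorem, some realization of the Poisson process satisfies the claim with $p_1=\mathbb P(\mathcal G)/2$. This completes the proof of Theorem 3. ∎

## 6 Conclusion

Under a Matérn prior, Pareto set identification has a sample complexity exponent of at most $2+(M-1)\min\{1,2/\nu\}$ in every dimension. For $M\ge2$, no smaller exponent holds in all dimensions.

Some questions remain open. For $\nu>1$ and fixed $D$, our upper and lower exponents differ. For $\nu\le1$, the matching lower bound uses a cone whose hardness grows polylogarithmically in $1/\epsilon$, and a fixed cone may admit a smaller exponent. We have not optimized the powers of $d_C$ or the logarithmic factors, and we report no experiments.

## Appendix A. Two consequences

**Corollary 1.** *In the Matérn model with $M=1$ and any $\nu>0$, let GP-UCB select $x_t\in\arg\max_x\{\mu_t(x)+\sqrt{\beta_t}s_t(x)\}$. For each horizon $n$, with probability at least $1-2\delta$,*
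$$\sum_{t\le n}\Big(\max_{\mathcal X}f-f(x_t)\Big)\le c\sqrt n\,\ln^c(e|\mathcal X|n/\delta).$$

*Proof.* Lemma 1 holds for any sampling rule. On $E$, the regret of round $t\le n$ is at most $2\sqrt{\beta_n}s_t(x_t)$. Rounds with $s_t(x_t)\le n^{-1/2}$ contribute at most $2\sqrt{\beta_nn}$.

Group the other rounds by the dyadic $v\ge n^{-1/2}/2$ for which $v<s_t(x_t)\le2v$. The queries of a group lie in $O_1(0,4\sqrt{\beta_n}v)$. By Lemmas 6(i) and 4, with probability at least $1-\delta$, every group has at most $cv^{-2}\ln^c(e|\mathcal X|n/\delta)$ rounds. Multiplying by $4\sqrt{\beta_n}v$ and summing over $v$ gives the bound. ∎

**Compact design sets.** Matérn paths have a Hölder norm of order $\min\{\nu,1\}/2$ with Gaussian tails. So any compact subset of $[0,1]^D$ has a deterministic net, of size polynomial in $d_C\ln(e/\delta)/\epsilon$, with the following property. With probability at least $1-\delta$, every value of $f$ on the set is within $\epsilon/d_C$ of a value on the net.

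Run Algorithm 1 on the net with accuracy $\epsilon/2$. For the compact set, condition (i) then holds with $u=\epsilon u^*$. Condition (ii) holds because $\psi$ is $d_C$-Lipschitz. The rates of Theorem 2 therefore extend to compact design sets, at an additional failure probability of $\delta$.
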